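# A short proof of the limit theorem for Generalized Pareto estimators of extreme expectiles under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abbas, Daouia, Nemouchi and Stupfler (2025) proved that their Generalized Pareto estimator of an extreme expectile inherits the limit law of the tail index estimator it is built from. The setting is a heavy tail with finite mean and negative second-order parameter, with conditions on the bias, the extrapolation range and the rates of the input estimators. We give a short proof of this theorem at full strength. A doubling recursion shows that the tail is uniformly close to a Pareto tail. The expectile equation transfers this bound to all high expectiles, and a weighted-mean identity then reduces the estimator to a Weissman estimator. No second-order expansion of expectiles and no limit theorem for extreme quantile estimators is used. Their two companion theorems follow in a few lines.

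**Keywords:** Expectile, Generalized Pareto model, Heavy tails, Second-order condition, Weissman extrapolation

**Mathematics Subject Classification:** 62G32, 62G20, 91G70

**JEL Classification:** C13, C14, C58

## 1 Introduction

A risk measure summarizes a random loss $X$ by a single number. Two properties are commonly asked of it: coherence (Artzner et al., 1999), which makes it respect diversification, and elicitability (Gneiting, 2011), which allows its forecasts to be ranked. Value-at-Risk lacks the first and Expected Shortfall lacks the second. Expectiles of level $\tau\geqslant 1/2$ have both (Bellini et al., 2014; Ziegel, 2016). For integrable $X$, the $\tau$th expectile $\xi_\tau$ of Newey and Powell (1987) is the unique solution of

$$
\tau\,\mathbb E(X-\xi_\tau)_+=(1-\tau)\,\mathbb E(\xi_\tau-X)_+ . \tag{1.1}
$$

At levels close to 1, an expectile has to be estimated by extrapolating from a less extreme level. For heavy tails, Daouia et al. (2018, 2020) did so with the power law of Weissman (1978). Abbas et al. (2025) proposed a Generalized Pareto (GP) formula instead, which combines estimates of location, scale and shape. Their main result, Theorem 1, says that the shape estimator alone determines the limit law, under second-order and rate conditions recalled below. Their proof, the only one we know of, splits the error into five terms and controls them with several results of second-order extreme value theory.

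We prove the same theorem from two elementary lemmas. Besides (1.1), the only input from extreme value theory is the textbook form of the second-order condition on a fixed compact interval (Fact 1 below). The simplification is possible because the theorem needs only the order of the approximation errors, and a single uniform bound on the tail controls all of them.

Section 2 sets up the model and reviews the earlier arguments. Section 3 states the results, and Section 4 comments on their scope. Complete proofs are in the Appendix.

## 2 An overview of existing results

### 2.1 Statistical model

Let $F$ be the distribution function of $X$, let $\overline F=1-F$, and let $X_-=\min(X,0)$. Write $q_\tau=\inf\{y:F(y)\geqslant\tau\}$, and $U(s)=q_{1-1/s}$ for $s>1$. We do not assume that $F$ is continuous. The model is the extended second-order condition:

**$\mathcal E_2(\gamma,\rho,a,A)$** For a positive function $a$ and a function $A$ of constant sign tending to 0 at infinity,

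$$
\lim_{s\to\infty}\frac1{A(s)}\left(\frac{U(sx)-U(s)}{a(s)}-\frac{x^\gamma-1}{\gamma}\right)=\int_1^x z^{\gamma-1}\int_1^z w^{\rho-1}\,\mathrm dw\,\mathrm dz\quad\text{for all }x>0 .
$$

Throughout, $0<\gamma<1$ and $\rho<0$. We use the following standard properties of this condition.

**Fact 1** (de Haan and Ferreira, 2006). *Under $\mathcal E_2(\gamma,\rho,a,A)$, the limit above and the two limits*

$$
\lim_{s\to\infty}\frac{A(sx)}{A(s)}=x^\rho,\qquad \lim_{s\to\infty}\frac{a(sx)/a(s)-x^\gamma}{A(s)}=x^\gamma\,\frac{x^\rho-1}{\rho}
$$

*hold uniformly for $x$ in compact subsets of $(0,\infty)$.*

The two limits are in Theorem 2.3.3 of that book. For local uniformity, see Remark B.3.8.1 and Theorems B.1.4 and B.2.18 there. We need Fact 1 only for $x\in[\gamma,2]$. On that interval it gives, uniformly as $s\to\infty$,

$$
U(sx)=U(s)+a(s)\left(\frac{x^\gamma-1}{\gamma}+\mathrm O(|A(s)|)\right),\qquad a(sx)=a(s)\big(x^\gamma+\mathrm O(|A(s)|)\big). \tag{2.1}
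$$

### 2.2 Weissman-type estimators and earlier proofs

For an intermediate level $\tau_n$ and a target level $\tau_n'$, put

$$
k_n=n(1-\tau_n),\qquad t_n=\frac1{1-\tau_n},\qquad d_n=\frac{1-\tau_n}{1-\tau_n'},\qquad \kappa(\gamma)=(\gamma^{-1}-1)^{-\gamma}.
$$

High expectiles satisfy $\xi_\tau\sim\kappa(\gamma)q_\tau$ (Bellini et al., 2014; Bellini and Di Bernardino, 2017). This motivates the Weissman-type estimator $d_n^{\breve\gamma_n}\widehat\xi_{\tau_n}$ of Daouia et al. (2018), where $\breve\gamma_n$ estimates $\gamma$ and $\widehat\xi_{\tau_n}$ estimates $\xi_{\tau_n}$.

For the GP estimator, Abbas et al. (2025) follow the pattern used for extreme quantiles in Section 4.3 of de Haan and Ferreira (2006). Their proof relies on:

- the passage from $\mathcal E_2$ to a second-order condition on $U(sx)/U(s)$ (Fraga Alves et al., 2007, Theorems 2.1 and 3.1);
- a second-order expansion of $\overline F(\xi_\tau)/(1-\tau)$ (Daouia et al., 2018, Proposition 1);
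- Lemma 4.3.5 and the proofs of Theorems 4.3.1 and B.3.19 in de Haan and Ferreira (2006).

Their quantile-based estimator has a separate proof, which uses Proposition 1 of Daouia et al. (2020).

We use none of these results, but our ingredients have precedents. Bobbia et al. (2019, Proposition 3.1) measure the distance to a Pareto tail by $\sup_{x>1}|\log(U(sx)/(x^\gamma U(s)))|$, under the second-order condition on $U(sx)/U(s)$. Our Lemma 1 is a bound of that kind under $\mathcal E_2$. It could also be obtained from the uniform inequalities of Drees (1998). We prove it directly by iterating along a geometric sequence, a classical device in regular variation (Bingham et al., 1987). Inserting an estimate of $\mathbb E(X-y)_+$ into (1.1), as we do in Lemma 2, is the method of Bellini et al. (2014), Mao et al. (2015) and Daouia et al. (2018). Our final linearization is the usual one for Weissman estimators (de Haan and Ferreira, 2006, Theorem 4.3.8).

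What we add is a joint recursion for $U$ and $a$, and the reduction of the GP estimator to a Weissman estimator. Together they remove the need for the five-term decomposition.

## 3 Limit theory for GP estimators of tail expectiles

### 3.1 Extrapolation from an intermediate expectile

Set $\sigma_n=a(1/\overline F(\xi_{\tau_n}))$ and $\phi_\gamma(d)=\int_1^d s^{\gamma-1}\log s\,\mathrm ds$. Given estimators $\widehat\xi_{\tau_n}$, $\breve\sigma_n$ and $\breve\gamma_n$ of $\xi_{\tau_n}$, $\sigma_n$ and $\gamma$, the GP estimator of Abbas et al. (2025) is

$$
\breve\xi^\star_{\tau_n'}=\widehat\xi_{\tau_n}+\breve\sigma_n\,\frac{d_n^{\breve\gamma_n}-1}{\breve\gamma_n}. \tag{3.1}
$$

Dividing by $d_n^{\breve\gamma_n}$ gives the identity on which our proof rests:

$$
d_n^{-\breve\gamma_n}\,\breve\xi^\star_{\tau_n'}=d_n^{-\breve\gamma_n}\,\widehat\xi_{\tau_n}+\big(1-d_n^{-\breve\gamma_n}\big)\,\frac{\breve\sigma_n}{\breve\gamma_n}. \tag{3.2}
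$$

The right-hand side is a weighted mean of $\widehat\xi_{\tau_n}$ and $\breve\sigma_n/\breve\gamma_n$. We shall see that both estimate $\xi_{\tau_n}$, at the same rate.

**Theorem 1.** *Assume that*

1. *$\mathbb E|X_-|<\infty$, and $\mathcal E_2(\gamma,\rho,a,A)$ holds with $0<\gamma<1$ and $\rho<0$;*
2. *$\tau_n\to1$, $k_n\to\infty$, and the sequences $\sqrt{k_n}\,A(t_n)$, $\sqrt{k_n}/q_{\tau_n}$ and $\sqrt{k_n}\,(a(t_n)/q_{\tau_n}-\gamma)$ are $\mathrm O(1)$;*
3. *$\tau_n'\to1$, $d_n\to\infty$ and $\sqrt{k_n}/\log d_n\to\infty$;*
4. *the estimators in (3.1) satisfy*

$$
\sqrt{k_n}\left(\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)=\mathrm O_{\mathbb P}(1),\qquad \sqrt{k_n}\left(\frac{\breve\sigma_n}{\sigma_n}-1\right)=\mathrm O_{\mathbb P}(1),\qquad \sqrt{k_n}\,(\breve\gamma_n-\gamma)\xrightarrow{\mathrm d}\Gamma .
$$

*Then*

$$
\sqrt{k_n}\,\frac{\breve\xi^\star_{\tau_n'}-\xi_{\tau_n'}}{\sigma_n\,\phi_\gamma(d_n)}\xrightarrow{\mathrm d}\Gamma
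\qquad\text{and}\qquad
\frac{\sqrt{k_n}}{\log d_n}\left(\frac{\breve\xi^\star_{\tau_n'}}{\xi_{\tau_n'}}-1\right)\xrightarrow{\mathrm d}\Gamma . \tag{3.3}
$$

This contains Theorem 1 of Abbas et al. (2025) and its equivalent form, their (3.4). They assume in addition that $\gamma<1/2$, that $\mathbb E X_-^2<\infty$, that the three sequences in condition 2 converge, and that $\widehat\xi_{\tau_n}$ is the empirical expectile. Dropping these restrictions is a minor gain in itself, since the first two serve to make the empirical expectile satisfy condition 4. It does allow us to obtain Theorem 3 as a special case. As in the original, nothing is assumed about dependence in the data beyond condition 4.

The next statement contains their Theorem 2. It gives a scale estimator that satisfies condition 4.

**Theorem 2.** *Assume conditions 1 and 2 of Theorem 1. Suppose that $\sqrt{k_n}\,(\widehat a_n/a(t_n)-1)$ and $\sqrt{k_n}\,(\breve\gamma_n-\gamma)$ are $\mathrm O_{\mathbb P}(1)$, and let $\breve\sigma_n=\kappa(\breve\gamma_n)\,\widehat a_n$. Then $\sqrt{k_n}\,(\breve\sigma_n/\sigma_n-1)=\mathrm O_{\mathbb P}(1)$.*

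### 3.2 Extrapolation from an intermediate quantile

The second estimator of Abbas et al. (2025) starts from estimators $\widehat q_{\tau_n}$, $\widehat a_n$ and $\breve\gamma_n$ of $q_{\tau_n}$, $a(t_n)$ and $\gamma$:

$$
\widetilde\xi^\star_{\tau_n'}=\kappa(\breve\gamma_n)\left(\widehat q_{\tau_n}+\widehat a_n\,\frac{d_n^{\breve\gamma_n}-1}{\breve\gamma_n}\right). \tag{3.4}
$$

The following statement contains their Theorem 3.

**Theorem 3.** *Assume conditions 1–3 of Theorem 1, and that*

$$
\sqrt{k_n}\,\frac{\widehat q_{\tau_n}-q_{\tau_n}}{a(t_n)}=\mathrm O_{\mathbb P}(1),\qquad \sqrt{k_n}\left(\frac{\widehat a_n}{a(t_n)}-1\right)=\mathrm O_{\mathbb P}(1),\qquad \sqrt{k_n}\,(\breve\gamma_n-\gamma)\xrightarrow{\mathrm d}\Gamma .
$$

*Then*

$$
\sqrt{k_n}\,\frac{\widetilde\xi^\star_{\tau_n'}-\xi_{\tau_n'}}{a(t_n)\,\phi_\gamma(d_n)}\xrightarrow{\mathrm d}\kappa(\gamma)\,\Gamma
\qquad\text{and}\qquad
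\frac{\sqrt{k_n}}{\log d_n}\left(\frac{\widetilde\xi^\star_{\tau_n'}}{\xi_{\tau_n'}}-1\right)\xrightarrow{\mathrm d}\Gamma .
$$

## 4 Concluding remarks

The proof explains why GP and Weissman extrapolation have the same limit theory. Under the conditions of Theorem 1, equation (A.5) below shows that the GP estimator is the Weissman estimator $d_n^{\breve\gamma_n}\widehat\xi_{\tau_n}$ times a factor $1+\mathrm O_{\mathbb P}(k_n^{-1/2})$. This discrepancy is negligible next to the estimation error, whose order is $\log d_n/\sqrt{k_n}$. The margin is only logarithmic, so the two methods can still behave differently in finite samples.

Our argument bounds the bias terms without identifying their constants. Bias correction therefore still calls for the expansions cited in Section 2.2. The rates of the input estimators are hypotheses, both here and in the original theorems. For their verification with maximum likelihood and moment estimators, we refer to Section 3.3 of Abbas et al. (2025).

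## A Appendix: Proofs

Conditions 1 and 2 of Theorem 1 are in force, and $n$ is large. Abbreviate

$$
t=t_n,\qquad d=d_n,\qquad q=q_{\tau_n}=U(t),\qquad c=q\,t^{-\gamma},\qquad \varepsilon=k_n^{-1/2}.
$$

Condition 2 then reads

$$
A(t)=\mathrm O(\varepsilon),\qquad 1/q=\mathrm O(\varepsilon),\qquad a(t)=\gamma q\,(1+\mathrm O(\varepsilon)). \tag{A.1}
$$

In particular $q>0$ and $q\to\infty$.

**Lemma 1** (the tail is uniformly Pareto). *Uniformly in $s\geqslant\gamma t$,*

$$
U(s)=c\,s^\gamma(1+\mathrm O(\varepsilon))\qquad\text{and}\qquad a(s)=\gamma c\,s^\gamma(1+\mathrm O(\varepsilon)).
$$

*Proof.* Put $u(s)=U(s)/(cs^\gamma)$, $v(s)=a(s)/(\gamma cs^\gamma)$ and $e(s)=\max(|u(s)-1|,|v(s)-1|)$. In this notation, (2.1) says that for large $s$ and all $x\in[\gamma,2]$,

$$
\begin{aligned}
u(sx)&=x^{-\gamma}u(s)+(1-x^{-\gamma})\,v(s)+\mathrm O(v(s)|A(s)|),\\
v(sx)&=v(s)+\mathrm O(v(s)|A(s)|),
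\end{aligned} \tag{A.2}
$$

with implied constants bounded by some $C$ that does not depend on $n$.

Take first $s=t$. Since $u(t)=1$, (A.1) and (A.2) give $e=\mathrm O(\varepsilon)$ uniformly on $[\gamma t,2t]$.

Take next $x=2$. Both main terms in (A.2) are then convex combinations of $u(s)$ and $v(s)$, so they lie within $e(s)$ of 1. As $v(s)\leqslant 1+e(s)$, we obtain

$$
1+e(2s)\leqslant(1+e(s))(1+C|A(s)|)\qquad\text{for all }s\geqslant t .
$$

Iterating gives, for $s\in[t,2t]$ and every integer $m\geqslant0$,

$$
1+e(2^ms)\leqslant(1+e(s))\exp\Big(C\sum_{j\geqslant0}|A(2^js)|\Big).
$$

By Fact 1, $A(2s)/A(s)\to2^\rho<1$. The series is therefore dominated by a geometric one, and its sum is $\mathrm O(|A(s)|)=\mathrm O(|A(t)|)=\mathrm O(\varepsilon)$, uniformly in $s\in[t,2t]$. The points $2^ms$ cover $[t,\infty)$, so $e=\mathrm O(\varepsilon)$ uniformly there too. $\square$

**Lemma 2** (high expectiles). *Uniformly in $\tau\in[\tau_n,1)$,*

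$$
\xi_\tau=\kappa(\gamma)\,c\,(1-\tau)^{-\gamma}(1+\mathrm O(\varepsilon))\qquad\text{and}\qquad a(1/\overline F(\xi_\tau))=\gamma\,\xi_\tau\,(1+\mathrm O(\varepsilon)).
$$

*Proof.* Let $y_0=U(\gamma t)\sim\gamma^\gamma q$, and let $y\geqslant y_0$. By Lemma 1, $U$ is unbounded, so $s=1/\overline F(y)$ is finite. For any distribution function, $U(s')\leqslant y$ if and only if $s'\leqslant s$. Hence $s\geqslant\gamma t$, and $U(s)\leqslant y<U(s')$ for all $s'>s$. Applying Lemma 1 to both bounds and letting $s'\downarrow s$ gives $y=cs^\gamma(1+\mathrm O(\varepsilon))$. Thus, uniformly in $y\geqslant y_0$,

$$
\overline F(y)=(c/y)^{1/\gamma}(1+\mathrm O(\varepsilon)),\qquad a(1/\overline F(y))=\gamma y\,(1+\mathrm O(\varepsilon)). \tag{A.3}
$$

With $\theta=\gamma/(1-\gamma)$, integration gives

$$
\mathbb E(X-y)_+=\int_y^\infty\overline F(z)\,\mathrm dz=\theta\,y\,(c/y)^{1/\gamma}(1+\mathrm O(\varepsilon)).
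$$

In particular, $X$ is integrable.

Put $r=1/(1-\tau)\geqslant t$. Since $\mathbb E(y-X)_+=y-\mathbb EX+\mathbb E(X-y)_+$, equation (1.1) says that $\xi_\tau$ solves

$$
(r-2)\,\mathbb E(X-y)_+=y-\mathbb EX .
$$

For $y\geqslant y_0$ we have $1/y=\mathrm O(1/q)=\mathrm O(\varepsilon)$. Markov's inequality gives $1/r\leqslant1/t\leqslant\mathbb P(X\geqslant q)\leqslant\mathbb EX_+/q=\mathrm O(\varepsilon)$. So, uniformly in $y\geqslant y_0$ and $r\geqslant t$,

$$
\frac{(r-2)\,\mathbb E(X-y)_+}{y-\mathbb EX}=\theta r\,(c/y)^{1/\gamma}(1+\mathrm O(\varepsilon)). \tag{A.4}
$$

At $y=y_0$, this ratio equals $(1+\mathrm O(\varepsilon))\,\theta r/(\gamma t)$, which exceeds 1 for large $n$ because $\theta/\gamma>1$. The numerator is nonincreasing in $y$, and the denominator is increasing and positive at $y_0$. Therefore $\xi_\tau>y_0$.

We may thus take $y=\xi_\tau$ in (A.3) and (A.4). The former gives the second claim. In the latter, the left-hand side equals 1, so $\xi_\tau=c\,(\theta r)^\gamma(1+\mathrm O(\varepsilon))$. This is the first claim, as $\theta^\gamma=\kappa(\gamma)$. $\square$

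*Proof of Theorem 1.* Write $\xi=\xi_{\tau_n}$. Lemma 2, at the levels $\tau_n$ and $\tau_n'$, gives

$$
\xi_{\tau_n'}=d^\gamma\xi\,(1+\mathrm O(\varepsilon)),\qquad \sigma_n=\gamma\xi\,(1+\mathrm O(\varepsilon)).
$$

By condition 4, both $\widehat\xi_{\tau_n}$ and $\breve\sigma_n/\breve\gamma_n$ are then equal to $\xi\,(1+\mathrm O_{\mathbb P}(\varepsilon))$. With probability tending to 1 we have $\breve\gamma_n>0$, and then the weights in (3.2) lie in $[0,1]$. Hence

$$
\breve\xi^\star_{\tau_n'}=d^{\breve\gamma_n}\,\xi\,(1+\mathrm O_{\mathbb P}(\varepsilon)). \tag{A.5}
$$

Let $Z_n=\sqrt{k_n}\,(\breve\gamma_n-\gamma)$ and $h=\varepsilon\log d$. Then $Z_n=\mathrm O_{\mathbb P}(1)$, and $h\to0$ by condition 3, so

$$
\frac{\breve\xi^\star_{\tau_n'}}{\xi_{\tau_n'}}=\exp(hZ_n)\,(1+\mathrm O_{\mathbb P}(\varepsilon))=1+hZ_n+\mathrm O_{\mathbb P}(h^2+\varepsilon).
$$

Subtract 1 and divide by $h$. The remainder becomes $\mathrm O_{\mathbb P}(h+1/\log d)=\mathrm o_{\mathbb P}(1)$, which proves the second convergence in (3.3). The first follows from it, because

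$$
\sigma_n\,\phi_\gamma(d)=\sigma_n\left(\frac{d^\gamma\log d}{\gamma}-\frac{d^\gamma-1}{\gamma^2}\right)\sim\xi\,d^\gamma\log d\sim\xi_{\tau_n'}\log d .\qquad\square
$$

*Proof of Theorem 2.* Lemma 2 and (A.1) give

$$
\xi_{\tau_n}=\kappa(\gamma)\,q\,(1+\mathrm O(\varepsilon)),\qquad \sigma_n=\kappa(\gamma)\,a(t)\,(1+\mathrm O(\varepsilon)). \tag{A.6}
$$

The function $\kappa$ is positive and differentiable on $(0,1)$, so $\kappa(\breve\gamma_n)=\kappa(\gamma)(1+\mathrm O_{\mathbb P}(\varepsilon))$. Multiplying by $\widehat a_n=a(t)(1+\mathrm O_{\mathbb P}(\varepsilon))$ proves the claim. $\square$

*Proof of Theorem 3.* The estimator (3.4) is the estimator (3.1) with $\widehat\xi_{\tau_n}=\kappa(\breve\gamma_n)\widehat q_{\tau_n}$ and $\breve\sigma_n=\kappa(\breve\gamma_n)\widehat a_n$. Since $a(t)\sim\gamma q$, we have $\widehat q_{\tau_n}=q\,(1+\mathrm O_{\mathbb P}(\varepsilon))$. Condition 4 of Theorem 1 therefore holds, by (A.6) and Theorem 2. Apply Theorem 1, and use $\sigma_n/a(t)\to\kappa(\gamma)$ to change the normalization. $\square$
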